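# The Cost of Repairing Proofs in Deductive Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

An integrity constraint can be monitored by storing a proof of it and repairing that proof after each update. We study how many proof steps must be written in total when facts of a ground definite program are deleted and some proof, unknown in advance, survives.

If the surviving proof has $\ell$ steps and may share subproofs, the worst-case cost on programs of size polynomial in $\ell$ is $\ell^2$, up to logarithmic factors. Discarding the whole proof at every conflict attains this bound. The lower bound is unconditional and holds for randomized algorithms with unlimited computing power. On recursive programs with $m$ rules, any method that stores explicit justifications can be forced to write $\Omega(m^{3/2})$ of them if it is deterministic, and $m^{5/4-o(1)}$ if it is randomized.

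In contrast, against an oblivious adversary, randomized repair has nearly linear total cost if the surviving proof is a tree or if the recursion is linear.

# 1 Introduction

A database that is checked after every update should not have to be checked from the beginning each time. [Decker, 1994] therefore proposes to keep the proof of an integrity constraint. Updates that do not touch the proof need no attention, and a damaged proof is mended where it broke. The expected benefit is that most of the old proof can be used again. Decker also observes that such a method is a justification-based truth maintenance system, and calls for further work on this connection.

The thesis does not say how much can be reused. We ask this question in the setting most favourable to reuse. There is no negation, facts are only deleted, and one proof remains valid throughout. An algorithm that knew the future would write this proof once and never repair it. An online algorithm has to find it. Its *recourse* is the total number of proof steps that it writes.

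Let $m$ be the number of ground rules. We prove the following.

1. **With shared subproofs, repair is essentially no better than recomputation in the worst case.** There are acyclic programs with $m\le\ell^5$ on which at most $\ell$ deletions leave a proof of size $\ell$ intact, yet force expected recourse $\Omega(\ell^2/\log\ell)$ on every randomized algorithm (Theorem 6.2.1). An algorithm that reuses nothing achieves $O(\ell^2\log m)$ on all programs (Theorem 6.1.1).

2. **With recursion, storing more does not restore linear cost.** Even if justifications may be kept for all derivable atoms, some programs force recourse $\Omega(m^{3/2})$ on deterministic algorithms (Theorem 7.2.1). For every $\eta>0$, some force expected recourse $m^{5/4-\eta}$ on randomized algorithms (Theorem 7.3.1). There are at most $m$ deletions, so no truth maintenance system with explicit well-founded justifications has subpolynomial amortized update time.

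3. **Reuse works for trees and for linear recursion.** If a proof tree with $s$ nodes survives, of any height, then expected recourse $O(s\log^2s\log(ms))$ suffices (Theorem 8.2.1). In a linearly recursive program with $n$ atoms, justifications of all derivable atoms can be kept with expected recourse $O(n\log^3n\log m)$ (Theorem 8.3.1).

The lower bounds are the main contribution.

## 1.1 Outline

- Chapter 2 defines proofs and recourse.
- Chapter 3 reviews earlier work.
- Chapter 4 explains the two obstacles to repair by example.
- Chapter 5 develops the combinatorial construction behind the randomized lower bounds.
- Chapter 6 determines the cost of maintaining proofs with sharing.
- Chapter 7 treats truth maintenance under recursion.
- Chapter 8 gives the algorithms for proof trees and linear recursion.
- Chapter 9 summarizes the results and lists open questions.

## 1.2 Scope of the work

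All upper bounds assume that the deletions do not depend on the algorithm's random choices. They bound recourse and are not claims of fast running time. The lower bounds use no complexity assumption. They also bound the running time of any method that writes its justifications down, but they say nothing about methods that store only truth values or represent proofs implicitly.

# 2 Foundations

## 2.1 Programs and proofs

**Definition 2.1.1 (Program)** A *program* is a finite set of ground rules $a\leftarrow b_1,\dots,b_k$ with $k\le2$. A rule with $k=0$ is a *fact*. We write $m$ for the number of rules and $n$ for the number of atoms, and assume $m,n\ge2$.

The *dependency graph* has an arc from the head of each rule to each of its body atoms. The program is *acyclic* if this graph is acyclic. It is *linear* if every rule has at most one body atom in the strongly connected component of its head.

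**Definition 2.1.2 (Support, proof)** A *support* is a subset $\sigma$ of a program such that

1. every atom is the head of at most one rule of $\sigma$, its *justification*;
2. every body atom occurring in $\sigma$ has a justification;
3. the dependency graph of $\sigma$ is acyclic.

An atom *depends on* the atoms reachable from it in this graph. The support is a *proof* of a goal $g$ if it justifies $g$. It is *complete* if it justifies all derivable atoms. Its *size* is $|\sigma|$.

**Definition 2.1.3 (Proof tree)** A *proof tree* for $g$ is a finite tree of rules. The root has head $g$, and each node has one child for each of its body atoms, with that atom as head.

A subproof that is used twice counts twice in a proof tree and once in a proof.

In constructions we use longer bodies as abbreviations for chains of binary rules with private auxiliary atoms. Sizes refer to the expanded program. A support of the expanded program induces one of the abbreviated program, by keeping the long rules whose last piece is present. This does not increase the number of changes, so lower bounds may be proved in the abbreviated form.

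Every program is also a database of $m$ facts for the fixed Datalog program

$$true(X)\leftarrow fact(X),\qquad true(X)\leftarrow rule(X,Y,Z),\,true(Y),\,true(Z).$$

Up to constant factors, our lower bounds therefore hold for these two clauses.

## 2.2 Deletions and recourse

**Definition 2.2.1 (Recourse)** A *deletion sequence* is a chain $P_0\supseteq P_1\supseteq\dots\supseteq P_T$ of programs. A proof or proof tree *survives* if all its rules belong to $P_T$.

An *algorithm* knows $P_0$ and the goal. After seeing $P_t$, it outputs a proof $\sigma_t\subseteq P_t$ of the goal. With $\sigma_{-1}=\emptyset$, its *recourse* is

$$\sum_{t=0}^T|\sigma_t\setminus\sigma_{t-1}|.$$

For a randomized algorithm the sequence is fixed in advance; that is, the adversary is *oblivious*.

Removing justifications is free, and $\sigma_t$ may justify atoms that the goal does not need. Lower bounds thus apply in particular to algorithms that keep complete supports. With knowledge of the future, the optimal recourse is the size of the smallest surviving proof.

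In the lower bounds each step deletes one fact. The upper bounds allow each step to delete any set of rules.

We use Yao's principle in the following form.

**Lemma 2.2.1 (Averaging)** *Consider a distribution on finitely many deletion sequences, and a set $\mathcal E$ of initial programs. Suppose that every deterministic algorithm satisfies*

$$\mathbb E\big[\text{recourse}\cdot\mathbf 1\{P_0\in\mathcal E\}\big]\ge\rho>0.$$

*Then there is a program in $\mathcal E$ such that every randomized algorithm has expected recourse at least $\rho$ on one of the sequences starting with that program.*

**Proof** For each initial program, choose a deterministic algorithm of least conditional expected recourse. These choices together form one algorithm, so the least value is at least $\rho$ for some program in $\mathcal E$. A randomized algorithm is a mixture of deterministic ones. ∎

# 3 Existing approaches

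## 3.1 Integrity checking and truth maintenance

The simplification methods of [Nicolas, 1982] and [Lloyd et al., 1987] use the fact that a constraint held before the update. [Griefahn and Lüttringhaus, 1990] and [Decker, 1994] also retain the reason why it held.

Supports in our sense are the well-founded justifications of [Doyle, 1979], restricted to definite rules. They reappear as source pointers in answer set solvers [Simons et al., 2002]. The delete-and-rederive method [Gupta et al., 1993] maintains derived facts without storing a support.

## 3.2 Dynamic and online algorithms

For reachability, a complete support is a spanning arborescence of the reachable vertices. Under deletions it can be maintained in total time $O(mn)$ by the method of [Even and Shiloach, 1981], and in time $O(m)$ on acyclic graphs [Italiano, 1988]. Reachability itself can be maintained in nearly linear total time [Bernstein et al., 2019], without an explicit arborescence.

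Under insertions, maximum arborescence forests admit recourse $O(n\log^2n)$ for vertex arrivals [Buchbinder et al., 2024]. For arc arrivals they can require $\Omega(n^2)$ [Dahlmeier and Hershkowitz, 2025]. In that lower bound the solution is forced, so foresight would not help.

Polylogarithmically competitive recourse is known for matroid bases [Gupta et al., 2014], and for fractional packing and covering with slack [Bhattacharya et al., 2023].

The closest lower bounds concern online covering. [Doron-Arad and Naor, 2026] prove a randomized lower bound for online set cover of the order of the square root of the number of sets. By the algorithm of [Alon et al., 2009], such instances need superpolynomially many elements. [Hoppenworth et al., 2026] prove an unconditional lower bound for online directed Steiner network through a label-covering game on points and lines. Our Chapter 5 shares its guiding principle with that game: one hidden labelling serves all requests, while each request forces an online player to acquire many new labels.

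## 3.3 Discussion

To show that reuse fails, the gap between online and offline cost must be almost as large as the whole optimal proof. The instance must also be a program of polynomial size. For truth maintenance, the cost must exceed the size of the entire program. A covering argument alone cannot show this, since buying everything costs only $m$. We know of no earlier bound of either kind.

Several of our tools are borrowed:

- codes on the edges of an expander [Sipser and Spielman, 1996];
- closure arguments from proof complexity [Alekhnovich and Razborov, 2001];
- the comparison of planted and unplanted random instances [Achlioptas and Coja-Oghlan, 2008];
- the halving principle [Littlestone, 1988];
- the balancing of derivation trees [Ruzzo, 1980];
- exponential clocks [Buchbinder et al., 2013] and random landmarks [Ullman and Yannakakis, 1991].

Recursive random pivots were used to stabilize paths by [Kumabe and Yoshida, 2023].

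# 4 Our approach: two examples

## 4.1 A proof that contains a codeword

Suppose that a proof must exhibit a word of an error-correcting code, and that successive deletions prescribe one symbol of the word after another. The final word satisfies all prescriptions. A stored word, however, will usually violate the next one, and every other codeword differs from it in many places.

This is not yet a lower bound. Definite rules cannot forbid the algorithm to justify several symbols at one position. For a binary code, storing both symbols everywhere costs only twice as much as storing one word, and meets every prescription.

We therefore need a large alphabet and a small program that tests lists of symbols for consistency. Making one more random symbol consistent must be expensive, however the existing lists were chosen.

## 4.2 A justification that cannot be kept

Let an atom $block$ require $W$ cells, each derivable from either $offer_0$ or $offer_1$. Suppose that $offer_0$ is available at once, whereas $offer_1$ needs an intermediate goal $go_1$.

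If the block is used to prove $go_1$, every cell must be justified by $offer_0$, since otherwise the proof would be circular. Later $go_1$ may be proved in another way and $offer_0$ may be withdrawn. If the block is then needed again, all $W$ cells must switch to $offer_1$.

With foresight one would not have used this block for $go_1$. We shall force an online algorithm to try most blocks at many intermediate goals, although few blocks are ultimately needed for each.

# 5 Hidden labellings

## 5.1 The construction

Fix $0<\varepsilon\le1/100$. Constants may depend on $\varepsilon$, and $L$ is a sufficiently large even integer.

We use a standard property of random regular graphs [Hoory et al., 2006, Section 4.6]. There is a constant $\delta\in(0,1)$ such that, for all large even $L$, some simple cubic graph $G=(V,E)$ on $L$ vertices satisfies

$$e(S)\le(1+\varepsilon)|S|\qquad\text{whenever }|S|\le\delta L. \tag{1}$$

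Here $e(S)$ counts the edges with both ends in $S$. Fix such a graph and a matching $M$ in it with $R=\lfloor\varepsilon\delta L\rfloor$ edges. Put

$$K=\lceil L^{2+20\varepsilon}\rceil,\qquad p=K^{-3/2+\varepsilon},\qquad \Lambda=L\lceil\ln L\rceil,\qquad d=\lceil\log_{1+\varepsilon}L\rceil .$$

**Definition 5.1.1 (Label, triple)** A *label* is a pair $(e,k)\in E\times[K]$. A *triple at* $u\in V$ consists of one label for each of the three edges at $u$. A *labelling* $a:E\to[K]$ determines $3L/2$ labels and $L$ triples.

**Definition 5.1.2 (Random instance)** Let $1\le J\le\varepsilon L$. The set $\mathcal T^\circ$ contains each triple independently with probability $p$. The *hidden labellings* $a^1,\dots,a^J$ are uniform, and independent of each other and of $\mathcal T^\circ$. The set $\mathcal T$ consists of $\mathcal T^\circ$ and the triples of the hidden labellings.

**Definition 5.1.3 (Pruning)** For a set $X$ of labels, let $X^0=X$. A label belongs to $X^{i+1}$ if, at each of the two ends of its edge, it lies in a triple of $\mathcal T$ that is contained in $X^i$.

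We have $X^{i+1}\subseteq X^i$, and $X^i$ is monotone in $X$. If $X$ contains all labels of a hidden labelling, then so does every $X^i$.

## 5.2 Sparsity

For a set $Z$ of labels, let $Z_e$ be its labels on the edge $e$. Let $\tau_u(Z)$ count the triples of $\mathcal T$ at $u$ that are contained in $Z$. We use the truncated counts

$$w(Z)=\sum_{e\in E}\min(|Z_e|,2\Lambda),\qquad \tau(Z)=\sum_{u\in V}\min(\tau_u(Z),\Lambda).$$

**Definition 5.2.1 (Sparse)** The set $\mathcal T$ is *sparse* if $w(Z)\le L^2$ implies $\tau(Z)\le(1-4\varepsilon)L^2$ for every $Z$.

**Lemma 5.2.1** *The set $\mathcal T$ is sparse with probability $1-o(1)$.*

**Proof** The hidden labellings contribute at most $\varepsilon L^2$ triples. If $Z$ violates sparsity, it therefore contains $\theta=\lceil(1-5\varepsilon)L^2\rceil$ triples of $\mathcal T^\circ$ with at most $\Lambda$ at each vertex. Let $Y$ be the set of labels of these triples. Then $|Y_e|\le\min(|Z_e|,2\Lambda)$ for every $e$, and hence $|Y|\le L^2$.

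There are $3LK/2$ labels, so there are at most $(5K/L)^{L^2}$ such sets $Y$. Each contains at most $8L\Lambda^3$ possible triples. The probability of a violation is thus at most

$$(5K/L)^{L^2}\left(\frac{24L\Lambda^3p}{\theta}\right)^{\theta}.$$

Take the logarithm to base $L$ and divide by $L^2$. The result is

$$(1+20\varepsilon)-(1-5\varepsilon)(1+28\varepsilon-20\varepsilon^2)+o(1)
=-3\varepsilon+160\varepsilon^2-100\varepsilon^3+o(1),$$

which is less than $-\varepsilon$ for large $L$. ∎

## 5.3 Closure

The next lemma says that, on almost every edge, few labels can be made to survive pruning cheaply.

**Lemma 5.3.1 (Closure)** *Let $\mathcal T$ be sparse and let $|X|\le\varepsilon L^2/2$. There are a label set $Z\supseteq X$ and a set of $O(L/\ln L)$ edges, called bad, such that every other edge $e$ has the following properties:*

1. *$|Z_e|<2\Lambda$.*
2. *If $x\notin Z$ is a label on $e$, and $Y\supseteq X$ satisfies $x\in Y^d$, then $|Y\setminus X|>\delta L/4$.*

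**Proof** We first close the label set, then close a vertex set, and finally grow a ball around $x$.

*Step 1: labels.* Put $\kappa=1-3\varepsilon$. Choose $Z\supseteq X$ maximal under inclusion subject to

$$w(Z)\le L^2\qquad\text{and}\qquad\tau(Z)\ge\kappa\,(w(Z)-|X|).$$

The set $X$ satisfies these conditions, so $Z$ exists. By sparsity,

$$w(Z)\le|X|+\frac{1-4\varepsilon}{1-3\varepsilon}L^2\le(1-\varepsilon/2)L^2\le L^2-L.$$

Adding a label raises $w$ by at most one. Maximality therefore gives

$$\tau(Z\cup N)-\tau(Z)<\kappa|N|\qquad\text{if }N\cap Z=\emptyset\text{ and }1\le|N|\le L. \tag{2}$$

*Step 2: vertices.* Let $F_0=\{u:\tau_u(Z)>\Lambda-L\}$. Since $\tau(Z)\le L^2$, we have $|F_0|=O(L/\ln L)$. Choose $F\supseteq F_0$ maximal subject to

$$|F|\le\delta L\qquad\text{and}\qquad e(F)\ge(1+2\varepsilon)(|F|-|F_0|).$$

By (1), $\varepsilon|F|\le(1+2\varepsilon)|F_0|$. Hence $|F|=O(L/\ln L)$, and in particular $|F|\le\delta L/2$.

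Let $E'$ be a nonempty set of at most $\delta L/4$ edges, none with both ends in $F$. Let $S(E')$ be the set of their ends outside $F$. Then $|F\cup S(E')|\le\delta L$, and maximality of $F$ gives

$$|E'|\le e(F\cup S(E'))-e(F)<(1+2\varepsilon)|S(E')|. \tag{3}$$

Call an edge $e$ bad if both its ends lie in $F$ or if $|Z_e|\ge2\Lambda$. There are at most $3|F|/2+L^2/(2\Lambda)=O(L/\ln L)$ bad edges. Property 1 holds by definition.

*Step 3: growing a ball.* Suppose that $x$ and $Y$ violate property 2. We define increasing sets $N_0,\dots,N_d$ with $N_i\subseteq Y^{d-i}\setminus Z$, containing no label on an edge with both ends in $F$.

Start with $N_0=\{x\}$. For every $y\in N_i$ and every end $u\notin F$ of its edge, choose a triple of $\mathcal T$ at $u$ that contains $y$ and is contained in $Y^{d-i-1}$. Obtain $N_{i+1}$ from $N_i$ by adding those labels of the chosen triples that are not in $Z$. The stated conditions are preserved.

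All these sets lie in $Y\setminus X$, so they have at most $\delta L/4$ elements. Since $(1+\varepsilon)^d\ge L$, some $i<d$ satisfies $|N_{i+1}|\le(1+\varepsilon)|N_i|$. Let $n_e$ be the number of labels of $N_i$ on $e$.

Consider $u\notin F$ and an edge $e$ at $u$. The triples chosen at $u$ for the $n_e$ labels on $e$ are distinct. They are contained in $Z\cup N_{i+1}$ and not in $Z$. Moreover $\tau_u(Z)+n_e\le\Lambda$, so truncation loses none of them. With $E_k=\{e:n_e\ge k\}$, inequality (3) gives

$$\tau(Z\cup N_{i+1})-\tau(Z)\ \ge\ \sum_{u\notin F}\max_{e\ni u}n_e\ =\ \sum_{k\ge1}|S(E_k)|\ \ge\ \frac{|N_i|}{1+2\varepsilon}.$$

The right side is at least $|N_{i+1}|/((1+2\varepsilon)(1+\varepsilon))\ge\kappa|N_{i+1}|$. This contradicts (2). ∎

## 5.4 Unpredictability

Fix one hidden labelling $a=a^j$. Let $\mathcal T'$ consist of $\mathcal T^\circ$ and the triples of $a$. Let $y$ be the restriction of $a$ to $M$. Entropies use natural logarithms.

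**Lemma 5.4.1** $\quad H(y\mid\mathcal T')\ge\frac R2\ln K-L\ln2$.

**Proof** Let $Q$ be the law of $\mathcal T^\circ$, and $Q_y$ the law of $\mathcal T'$ given $y$. At a set $\mathcal S$ of triples, the likelihood ratio is

$$\frac{Q_y(\mathcal S)}{Q(\mathcal S)}=p^{-L}\Pr[\text{all triples of }a\text{ lie in }\mathcal S\mid y].$$

Let $a,a'$ be independent uniform extensions of $y$, and let $S(a,a')$ be the set of vertices at which their triples coincide. Then

$$\mathbb E_Q\big[(Q_y/Q)^2\big]=\mathbb E\big[p^{-|S(a,a')|}\big].$$

A vertex set $S$ touches $3|S|-e(S)$ edges. At most $\min(|S|,R)$ of these belong to the matching $M$. If $S(a,a')=S$, the two labellings agree on all the others. The contribution of $S$ to the expectation is therefore at most $K^{f(S)}$, where

$$f(S)=(3/2-\varepsilon)|S|-3|S|+e(S)+\min(|S|,R).$$

There are two cases.

- If $|S|\le\delta L$, then (1) gives $f(S)\le-|S|/2+\min(|S|,R)\le R/2$.
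- If $|S|>\delta L$, then $e(S)\le3|S|/2$ gives $f(S)\le-\varepsilon|S|+R\le0$.

The second moment is thus at most $2^LK^{R/2}$. By Jensen's inequality, its logarithm bounds the relative entropy $D(Q_y\|Q)$. The mutual information of $y$ and $\mathcal T'$ is at most $\mathbb E_yD(Q_y\|Q)$. Subtracting this from $H(y)=R\ln K$ proves the claim. ∎

Let $e_1,\dots,e_R$ be an independent uniformly random ordering of $M$. The *requests* for $a$ are the labels $x_t=(e_t,a(e_t))$.

Let $\xi$ be any further random variable with finitely many values that determines the other hidden labellings and is independent of $(\mathcal T^\circ,a,e_1,\dots,e_R)$. Put

$$\Theta_t=(\mathcal T',\xi,x_1,\dots,x_t).$$

Note that $\Theta_0$ determines $\mathcal T$.

**Theorem 5.4.1 (Cost of serving requests)** *There is a constant $c>0$ with the following property. Let $X_0\subseteq\dots\subseteq X_R$ be label sets such that $X_t$ is a function of $\Theta_t$, and $x_t\in(X_t)^d$ for all $t\ge1$. Then*

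$$\Pr\big[\,|X_R|\ge cL^2\,\big]\ge c.$$

**Proof** Whenever $\mathcal T$ is sparse and $|X_{t-1}|\le\varepsilon L^2/2$, apply Lemma 5.3.1 to $X_{t-1}$, making all choices by a fixed rule. The set $Z$ and the bad edges are then functions of $\Theta_{t-1}$. Let $C_t$ be the event that the lemma applies, $e_t$ is not bad, and $x_t\in Z$.

Given $\Theta_{t-1}$, $e_t$ and the event $C_t$, fewer than $2\Lambda$ values of $a(e_t)$ are possible. Hence

$$H(a(e_t)\mid\Theta_{t-1},e_t)\le\ln2+\ln(2\Lambda)+\Pr[\neg C_t]\ln K.$$

Conditioning on the whole ordering can only decrease the left side. By the chain rule and independence, its sum over $t$ is therefore at least $H(y\mid\mathcal T')$. Lemma 5.4.1 now gives

$$\frac1R\sum_{t=1}^R\Pr[\neg C_t]\ \ge\ \frac12-\frac1{2+20\varepsilon}-o(1)\ \ge\ 4\varepsilon.$$

Two ways in which $C_t$ can fail are negligible. Sparsity fails with probability $o(1)$. The edge $e_t$ is uniform among $R-t+1$ remaining edges, of which $o(R)$ are bad, so its probability of being bad is $o(1)$ on average over $t$.

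Call $t$ *costly* if $C_t$ fails in one of the two remaining ways:

- $|X_{t-1}|>\varepsilon L^2/2$; or
- the lemma applies, $e_t$ is not bad, and $x_t\notin Z$.

The expected number of costly indices is at least $3\varepsilon R$. So with probability at least $2\varepsilon$ there are at least $\varepsilon R$ of them. If one is of the first kind, then $|X_R|>\varepsilon L^2/2$. Otherwise each adds more than $\delta L/4$ labels, by Lemma 5.3.1, and $|X_R|\ge\varepsilon R\delta L/4=\Omega(L^2)$. ∎

# 6 Proofs with shared subproofs

## 6.1 Starting afresh

The upper bound is a direct application of the halving principle.

**Theorem 6.1.1** *There is a randomized algorithm with expected recourse $O(\ell^2\log m)$ whenever a proof of size at most $\ell$ survives. It need not know $\ell$.*

**Proof** For each $\lambda=1,2,4,\dots$, put the proofs of size at most $\lambda$ in random order. There are at most $(m+1)^\lambda$ of them. Use the least $\lambda$ for which one is still valid, and output the first valid proof in that order.

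Fix $\lambda$, and rank these proofs by decreasing lifetime. The proof of rank $i$ can be output only if it comes first, in the random order, among the proofs of ranks $1,\dots,i$. This has probability $1/i$. The expected number of proofs used is thus at most $1+\lambda\ln(m+1)$. Each is written once, at cost at most $\lambda$. Sum over $\lambda<2\ell$. ∎

This algorithm takes exponential time, and it makes no attempt to preserve any part of an invalid proof.

## 6.2 The lower bound

We translate Chapter 5 into rules.

**Definition 6.2.1 (Pruning rules)** For $0\le i<d$ and every label $x$ on an edge $uv$, take the rule

$$keep_{i+1}(x)\leftarrow side_i(x,u),\,side_i(x,v).$$

For $0\le i<d$, every triple $\{x,x',x''\}\in\mathcal T$ at a vertex $u$, and each choice of $x$ in it, take the rule

$$side_i(x,u)\leftarrow keep_i(x),\,keep_i(x'),\,keep_i(x'').$$

**Definition 6.2.2 (Request rules)** Write each $k\in[K]$ as a distinct bit string $k_1\dots k_b$, where $b=\lceil\log_2K\rceil$. Take the rules

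$$\begin{aligned}
test&\leftarrow\textstyle\bigwedge_{e\in M}ok(e),\\
ok(e)&\leftarrow waive(e)&&(e\in M),\\
ok(e)&\leftarrow keep_d((e,k)),\,bit(e,1,k_1),\dots,bit(e,b,k_b)&&(e\in M,\ k\in[K]).
\end{aligned}$$

Initially all $waive$ and $bit$ atoms are facts. To *request* the label $(e,k)$ means to delete the $b$ facts $bit(e,i,1-k_i)$ and then $waive(e)$.

**Lemma 6.2.1** *Suppose that the label $x$ has been requested, and let $\sigma$ be a proof of $test$. If $X$ contains every label $y$ such that $test$ depends on $keep_0(y)$ in $\sigma$, then $x\in X^d$.*

*Conversely, suppose that only labels of one hidden labelling have been requested. Then $test$ follows from the atoms $keep_0(y)$ of that labelling by $O(L\log L)$ rules.*

**Proof** After the request for $x=(e,k)$, the only usable rule for $ok(e)$ contains $keep_d(x)$. By induction on $i$, if $test$ depends on $keep_i(y)$, then $y\in X^i$.

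For the converse, derive $keep_i(y)$ for all labels $y$ of the hidden labelling, level by level, using its own triples. This takes $O(dL)$ rules. The request rules add $O(Rb)$. ∎

The request rules have size $O(LK\log K)$, and the pruning rules have size $O(d|\mathcal T|+dLK)$. Furthermore,

$$\mathbb E|\mathcal T|\le LK^{3/2+\varepsilon}+L^2=O(L^{4+33\varepsilon}). \tag{4}$$

**Theorem 6.2.1 (Failure of reuse)** *For every sufficiently large $\ell$ there is an acyclic program with at most $\ell^5$ rules, and a goal, with the following property. For every randomized algorithm there is a sequence of at most $\ell$ fact deletions such that a proof of size at most $\ell$ survives and the expected recourse is $\Omega(\ell^2/\log\ell)$.*

**Proof** Take $\varepsilon=1/100$ and $J=1$. The program consists of the pruning rules, the request rules and, for each label $x$, a private chain of $d$ rules that begins with a fact and ends in $keep_0(x)$. The goal is $test$. Issue the requests $x_1,\dots,x_R$ for the hidden labelling.

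There are $O(L\log L)$ deletions. By Lemma 6.2.1, a proof of size $O(L\log L)$ survives, chains included. Choose $L=\Theta(\ell/\log\ell)$ so that both numbers are at most $\ell$. By (4) and Markov's inequality, the program has at most $L^5$ rules with probability $1-o(1)$.

Consider a deterministic algorithm. Let $X_t$ be the set of labels $x$ for which it has justified $keep_0(x)$ at some time up to the end of request $t$. These sets increase, $X_t$ is a function of $\Theta_t$, and $x_t\in(X_t)^d$ by Lemma 6.2.1.

By Theorem 5.4.1, with probability at least $c-o(1)$ the program has at most $L^5$ rules and $|X_R|\ge cL^2$. The chain of every label in $X_R$ has been written at least once. In this event the recourse is therefore at least

$$c\,d\,L^2=\Omega(\ell^2/\log\ell).$$

Lemma 2.2.1 completes the proof. ∎

On these sequences, writing a smallest proof from scratch costs at most $\ell$ per deletion. No repair strategy improves on this by more than a logarithmic factor.

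The argument counts the *distinct* rules ever used. It therefore remains valid if old proof fragments may be cached and reinstated free of charge.

# 7 Truth maintenance under recursion

In an acyclic program a complete support can be kept with recourse at most $m$: replace a justification only when it has become unusable, which is permanent. We now show that recursion destroys this bound.

## 7.1 Blocks and phases

**Definition 7.1.1 (Frame)** A *frame* has $B$ blocks of width $W$, a number $J$ of phases, and a colour $\chi(i,j)\in\{0,1\}$ for each block $i$ and phase $j\in[J]$. Its facts are $go_0$ and all atoms $live(j,i)$. Its other rules are

$$\begin{aligned}
offer(i,\chi(i,j))&\leftarrow go_{j-1},\,live(j,i),\\
cell(i,w)&\leftarrow offer(i,\beta)\qquad(w\in[W],\ \beta\in\{0,1\}),\\
block(i)&\leftarrow cell(i,1),\dots,cell(i,W),\\
go_j&\leftarrow go_{j-1},\,test_j.
\end{aligned}$$

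The goal is $go_J$. Further rules will derive $test_j$ from blocks and from facts private to phase $j$.

Phase $j$ of the deletion sequence has two parts. The *first part* deletes some of its private facts. It leaves $test_j$ derivable from a set $U_j$ of blocks. The *second part* deletes $live(j,i)$ for all $i\notin U_j$.

The frame has $O(B(J+W))$ rules. The goal stays derivable, because $go_{j-1}$ always yields the blocks in $U_j$, and these yield $go_j$.

**Lemma 7.1.1 (Forced colours)** *Let $\sigma$ be a proof of $go_J$ during the first part of phase $j$. Suppose that $go_j$ depends on $block(i)$ in $\sigma$, where $i\notin U_1\cup\dots\cup U_{j-1}$. Then all cells of block $i$ are justified by $offer(i,\chi(i,j))$.*

**Proof** Each cell is justified by an offer, and that offer by $go_{k-1}$ and $live(k,i)$ for some $k$. If $k<j$, the fact $live(k,i)$ has been deleted. If $k>j$, then $go_{k-1}$ equals $go_j$ or depends on it, which closes a cycle. Hence $k=j$. ∎

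## 7.2 Deterministic algorithms

**Theorem 7.2.1** *For every sufficiently large $m$ there is a program with at most $m$ rules, and a goal, such that every deterministic algorithm has recourse $\Omega(m^{3/2})$ on some sequence of fact deletions that keeps the goal derivable.*

**Proof** Take an even $k=\Theta(\sqrt m)$. Use the frame with $B=W=k$, $J=k/2$ and $\chi(i,j)=j\bmod2$. Add facts $cand(j,i)$ and rules

$$test_j\leftarrow block(i),\,cand(j,i).$$

The program has $O(k^2)$ rules.

In phase $j$, first delete $cand(j,i)$ for all $i\in U_1\cup\dots\cup U_{j-1}$. Then, as long as two or more candidates remain, delete the candidate in the algorithm's current justification of $test_j$. Let $U_j$ consist of the last remaining block. Since the algorithm is deterministic, this sequence can be fixed in advance.

Every block outside $U_1\cup\dots\cup U_{j-1}$ justifies $test_j$ at some time in the first part of phase $j$. At that time all its cells have colour $j\bmod2$, by Lemma 7.1.1. There are $k/2$ blocks that belong to no $U_j$. Each has its $k$ cells rewritten at least $J-1$ times, for a total of $\Omega(k^3)$. ∎

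## 7.3 Randomized algorithms

Random choices defeat the test just used, since a random candidate lasts a long time. We replace it by the test of Chapter 6.

**Theorem 7.3.1** *For every $\eta>0$ and every sufficiently large $m$ there is a program with at most $m$ rules, and a goal, such that every randomized algorithm has expected recourse at least $m^{5/4-\eta}$ on some sequence of fact deletions that keeps the goal derivable.*

**Proof** Fix $\varepsilon\le1/100$ so small that $5/(4+34\varepsilon)>5/4-\eta$. Let $c$ be the constant of Theorem 5.4.1. Choose a power of two $B$ with $cL^2/2<B\le cL^2$, and put

$$q=\lceil40\ln L\rceil,\qquad J=\lfloor B/(15qL)\rfloor=\Theta(L/\log L),\qquad W=L^2.$$

*Step 1: assigning blocks to labels.* We assign to each label $x$ a nonempty set $\Gamma(x)$ of at most $q$ blocks such that

$$|A|\le0.9B\quad\Longrightarrow\quad|\{x:\Gamma(x)\subseteq A\}|<B. \tag{5}$$

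To see that this is possible, draw $q$ independent uniform blocks for every label. There are at most $L^4$ labels, and $0.9^q\le L^{-4}$. For a fixed $A$, the probability that $B$ labels satisfy $\Gamma(x)\subseteq A$ is at most $\binom{L^4}{B}L^{-4B}\le1/B!$. Since $2^B<B!$, some assignment satisfies (5). Fix one.

*Step 2: the program.* Number the blocks $0,\dots,B-1$. Let $\chi(i,j)$ be the inner product modulo $2$ of the binary expansions of $i$ and $j$. As $J<B$, any two phases give different colours to exactly $B/2$ blocks.

Draw the random instance with $J$ hidden labellings. Add to the frame:

- the rule $keep_0(x)\leftarrow\bigwedge_{i\in\Gamma(x)}block(i)$ for each label $x$;
- one copy of the pruning rules, common to all phases;
- for each phase $j$, a copy of the request rules with its own $ok$, $waive$ and $bit$ atoms and with top atom $test_j$.

The number of rules is

$$O\big(BW+BJ+qLK+d|\mathcal T|+dLK+JLK\log K\big).$$

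By (4) and Markov's inequality, this is at most $L^{4+34\varepsilon}$ with probability $1-o(1)$. Let $\mathcal E$ be the set of programs within this bound.

The first part of phase $j$ issues the requests for $a^j$, in a fresh random order. Let $U_j$ be the union of $\Gamma(x)$ over the labels $x$ of $a^j$. By Lemma 6.2.1, these blocks suffice for $test_j$. Also

$$|U_1\cup\dots\cup U_J|\le J\cdot\tfrac32Lq\le B/10.$$

*Step 3: one phase.* Fix a deterministic algorithm and a phase $j$. Let $A_t$ be the set of blocks on which $go_j$ depends at the end of at least one of the first $t$ requests of this phase. Put $X_t=\{x:\Gamma(x)\subseteq A_t\}$. Lemma 6.2.1 gives $x_t\in(X_t)^d$.

Let $\xi$ consist of the other hidden labellings and the request orders of the other phases. The program and all deletions so far are functions of $\Theta_t$, and hence so is $X_t$. By Theorem 5.4.1, with probability at least $c$ we have $|X_R|\ge B$. By (5), this implies $|A_R|>0.9B$. Call the phase *wide* if $|A_R|>0.9B$.

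*Step 4: counting changes.* Consider two wide phases with no wide phase between them. At least

$$B/2-B/10-B/10-B/10=B/5$$

blocks have different colours in the two phases, belong to the set $A_R$ of both, and belong to no $U_k$. By Lemma 7.1.1, each of them has all $W$ cells rewritten between its first use in the earlier phase and its first use in the later one. Here a use is one of the kind recorded in the sets $A_t$. For a fixed block, these time intervals are disjoint for different pairs of consecutive wide phases.

If there are $N$ wide phases, the recourse is therefore at least $(N-1)BW/5$. Since $\mathbb EN\ge cJ$ and $N\le J$,

$$\mathbb E\big[\text{recourse}\cdot\mathbf 1\{P_0\in\mathcal E\}\big]\ \ge\ \big((c-o(1))J-1\big)\frac{BW}5\ =\ \Omega(L^5/\log L).$$

Choose the largest even $L$ with $L^{4+34\varepsilon}\le m$ and apply Lemma 2.2.1. ∎

# 8 Proof trees and linear recursion

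The bound of Chapter 6 needs shared subproofs, and the randomized bound of Chapter 7 needs nonlinear recursion. This chapter proves both assertions.

## 8.1 Derivations

**Definition 8.1.1 (Derivation)** A *derivation from* a set $\Gamma$ of atoms is a list of rules in which every body atom belongs to $\Gamma$ or is the head of an earlier entry. For lists $D,D'$, let $\operatorname{ins}(D,D')$ be the least number of entries that must be inserted to turn $D$ into $D'$, removals being free.

**Lemma 8.1.1** *Let $D_0,D_1,\dots$ be derivations from $\emptyset$, and let $D_{-1}$ be empty. Let $\sigma_t$ consist of the first entry of $D_t$ for each head. Then each $\sigma_t$ is a support, and the recourse is at most $2\sum_t\operatorname{ins}(D_{t-1},D_t)$.*

**Proof** The order of first occurrences shows that $\sigma_t$ is a support. An atom's justification changes only if an entry with that head is inserted or removed. In total there are no more removals than insertions. ∎

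## 8.2 Proof trees

**Theorem 8.2.1 (Reuse for trees)** *There is a randomized algorithm with expected recourse $O(s\log^2s\log(ms))$ whenever a proof tree with at most $s$ nodes survives, where $s\ge2$. It need not know $s$. It maintains a derivation of the goal, and the same bound holds for the expected number of insertions into this derivation.*

**Proof** Suppose first that $s$ is known. Put $h=2\lceil\log_{4/3}s\rceil$.

*Step 1: items.* An *item* is a tuple $\alpha=(\Gamma,a,k,i)$. Here $\Gamma$ is a set of at most three atoms, $a$ is an atom, $1\le k\le s$, and $0\le i\le h$ is the *level*. It stands for the task of deriving $a$ from $\Gamma$ in at most $k$ steps.

An item has weighted *options*, and its *value* $V(\alpha)$ is the sum of their weights. The options are:

- each rule with head $a$ and body contained in $\Gamma$. Its weight is $1$ while it is present and $0$ afterwards.
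- if $i\ge1$, each pair of items $\beta=(\Gamma_1,b,k_1,i-1)$ and $\gamma=(\Gamma_2,a,k_2,i-1)$ with $\Gamma_1\subseteq\Gamma$, $\Gamma_2\subseteq\Gamma\cup\{b\}$ and $k_1+k_2=k$. Its weight is
$$V(\beta)^{k_1/k}\,V(\gamma)^{k_2/k}.$$

An item has at most $N=400ms$ options. By induction on the level, weights never increase, and $V(\alpha)$ is either $0$ or lies in $[1,N^{i+1}]$. The use of a geometric mean in place of a product is what keeps this range small.

For every item and option $o$, draw once an independent exponential variable $E_o$ of mean $1$. An item of positive value selects the option of positive weight $w_o$ that minimizes $E_o/w_o$. Thus $o$ is selected with probability $w_o/V(\alpha)$.

Let $D(\alpha)$ be the selected rule, or the concatenation $D(\beta)D(\gamma)$ for a selected pair. This is a derivation from $\Gamma$ of length at most $k$ whose last head is $a$. The algorithm keeps $D(\alpha_0)$ for $\alpha_0=(\emptyset,g,s,h)$.

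*Step 2: the value of $\alpha_0$ stays positive.* A *fragment* of the surviving tree is a nonempty connected set of nodes. Its *holes* are the children of its nodes that lie outside it. Consider a fragment with $f\ge2$ nodes and at most two holes.

Cutting the edge from a centroid to its largest adjacent component leaves two fragments with at most $3f/4$ nodes each. The lower one has at most two holes, and the upper one at most three. If the upper one has three, descend from its root to a node with exactly two of these holes below it. Such a node exists because the tree is binary. Cutting above it leaves two fragments with two holes each.

Repeating this reduces the tree to single nodes within $h$ levels of cuts. Associate with a fragment the atoms of its holes as $\Gamma$ and the head of its root as $a$. Divide each budget $k$ so that it is at least the size of the fragment concerned. Every cut is then an option, and every single node gives an option of weight $1$. Hence $V(\alpha_0)>0$ at all times.

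*Step 3: one update.* Mark quantities after the update with a prime. For an item with $V'(\alpha)>0$, put $\Delta(\alpha)=\ln(V(\alpha)/V'(\alpha))$. We prove by induction on the level $i$ that

$$\mathbb E\operatorname{ins}(D(\alpha),D'(\alpha))\le(i+1)\,k\,\Delta(\alpha). \tag{6}$$

An option $o$ with $w'_o>0$ is selected both before and after the update if $E_o/w'_o<E_r/w_r$ for all $r\ne o$. This has probability

$$\frac{w'_o}{w'_o+V(\alpha)-w_o}\ge\frac{w'_o}{V(\alpha)}.$$

So the selection changes with probability at most $1-V'(\alpha)/V(\alpha)\le\Delta(\alpha)$. A change costs at most $k$ insertions.

An unchanged rule costs nothing. A pair $o=(\beta,\gamma)$ is selected both times with probability at most $w'_o/V'(\alpha)$. This event is independent of the variables at lower levels. By induction, the expected cost in this event is at most

$$i\big(k_1\Delta(\beta)+k_2\Delta(\gamma)\big)=ik\ln(w_o/w'_o).$$

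By Jensen's inequality,

$$\sum_{o:\,w'_o>0}\frac{w'_o}{V'(\alpha)}\ln\frac{w_o}{w'_o}\le\Delta(\alpha).$$

Adding the two contributions proves (6).

*Step 4: summation.* The quantities $\Delta(\alpha_0)$ telescope to at most $(h+1)\ln N$. Including the first derivation, the expected number of insertions is at most $s+s(h+1)^2\ln N$.

If $s$ is unknown, use the least power of two for which the corresponding top item has positive value. This power never decreases and stays below $2s$. The bounds for the successive powers sum geometrically. Lemma 8.1.1 converts insertions into recourse. ∎

The number of items and options is polynomial in $m$ and $s$.

## 8.3 Linear programs

**Theorem 8.3.1 (Reuse for linear recursion)** *For linear programs, a randomized algorithm maintains a complete support under any deletion sequence with expected recourse $O(n\log^3n\log m)$. Atoms may cease to be derivable along the way.*

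**Proof** Treat each strongly connected component $C$ of the initial dependency graph separately.

*Reduction to unary rules.* At any time, consider the present rules with head in $C$ whose body atoms outside $C$ are derivable. Omit those body atoms, keeping different original rules distinct. The resulting program has at most one body atom per rule and derives exactly the derivable atoms of $C$. It undergoes a deletion sequence that is independent of our random choices. Complete supports of these programs combine into a complete support of the whole program.

*A fixed forest.* Take a complete support for $C$ at the last time. Extend it to a complete support at the previous time, and continue backwards. In the resulting support, the proof of each atom $v$ is a path. This path remains valid for as long as $v$ is derivable. We use it only in the analysis.

*Landmarks.* Let $q=\lceil\log_2n\rceil$. For $0\le i<q$, let $S_i$ contain each atom of $C$ with probability $2^{-i}$, all choices being independent. Thus $S_0=C$. Put $S_q=\emptyset$.

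For each $i<q$ and $v\in S_i$, run an independent copy of the algorithm of Theorem 8.2.1 with goal $v$, for as long as $v$ is derivable. This copy may use an artificial fact for each atom of $S_{i+1}$. The artificial fact is deleted when its atom ceases to be derivable.

Concatenate the resulting derivations in a fixed order of decreasing $i$, omitting the artificial facts. By downward induction on $i$, every derivable atom of $S_i$ has occurred as a head by the end of level $i$. The concatenation is therefore a derivation from $\emptyset$ of all derivable atoms of $C$.

*Cost.* For the copy $(v,i)$, follow the fixed path from $v$ to its first atom in $S_{i+1}$, or to its end if there is none. This gives a proof tree that survives as long as the copy runs. It has at most $n$ nodes, and at most $2^{i+1}$ in expectation.

The expected total size of these trees is at most $2|C|$ for each level. By Theorem 8.2.1, the expected number of insertions is $O(q|C|\log^2n\log m)$. Apply Lemma 8.1.1 and sum over the components. ∎

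**Corollary 8.3.1** *In a simple directed graph with $n$ vertices, an explicit arborescence spanning the vertices reachable from a source can be maintained under any oblivious sequence of arc deletions with $O(n\log^4n)$ expected parent changes in total.*

**Proof** Use a fact for the source and a rule $v\leftarrow u$ for each arc $(u,v)$. Then $m\le n^2$. ∎

# 9 Summary and outlook

## 9.1 When reuse pays

The worst-case expected recourse against an oblivious adversary is as follows.

| Setting | Upper bound | Lower bound |
|---|---|---|
| A proof tree with $s$ nodes survives | $O(s\log^2s\log(ms))$ | $s$ (trivial) |
| A proof of size $\ell$ survives | $O(\ell^2\log m)$ | $\Omega(\ell^2/\log\ell)$, with $m\le\ell^5$ |
| Complete support, linear program | $O(n\log^3n\log m)$ | $n$ (trivial) |
| Complete support, arbitrary program | $O(m^2)$ (trivial) | $m^{5/4-o(1)}$ |

The expectation that most of an old proof can be reused is thus justified for tree-shaped proofs, provided that replacements are chosen suitably at random. It fails almost completely when proofs are measured with their subproofs shared.

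## 9.2 Open questions

The last row of the table is not tight. We do not know the true exponent, either for randomized algorithms or for deterministic ones, where our lower bound is $3/2$. We also do not know whether linear programs admit deterministic recourse nearly linear in $m$, or whether the algorithms of Chapter 8 can run in time close to their recourse.

## 9.3 Insertions and negation

The lower bounds remain valid in any model that also permits insertions or negation. Theorems 6.1.1 and 8.2.1 extend to sequences with insertions if one proof or proof tree is valid throughout, because insertions can then be ignored. We have not treated upper bounds for sequences in which even an algorithm with foresight must change its proof.

# Bibliography

[Achlioptas and Coja-Oghlan, 2008] D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS.

[Alekhnovich and Razborov, 2001] M. Alekhnovich, A. Razborov. Lower bounds for polynomial calculus: non-binomial case. FOCS.

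[Alon et al., 2009] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. *SIAM J. Comput.* 39.

[Bernstein et al., 2019] A. Bernstein, M. Probst, C. Wulff-Nilsen. Decremental strongly-connected components and single-source reachability in near-linear time. STOC.

[Bhattacharya et al., 2023] S. Bhattacharya, N. Buchbinder, R. Levin, T. Saranurak. Chasing positive bodies. FOCS; arXiv:2304.01889.

[Buchbinder et al., 2013] N. Buchbinder, J. Naor, R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. STOC.

[Buchbinder et al., 2024] N. Buchbinder, A. Gupta, D. Hathcock, A. Karlin, S. Sarkar. Maintaining matroid intersections online. SODA.

[Dahlmeier and Hershkowitz, 2025] N. Dahlmeier, D. E. Hershkowitz. Low recourse arborescence forests under uniformly random arcs. arXiv:2510.02950.

[Decker, 1994] S. Decker. *Überprüfung von Integritätsbedingungen in Deduktiven Datenbanken.* Diplomarbeit, Universität Kaiserslautern; posted on arXiv in April 2023.

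[Doron-Arad and Naor, 2026] I. Doron-Arad, J. Naor. A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183.

[Doyle, 1979] J. Doyle. A truth maintenance system. *Artificial Intelligence* 12.

[Even and Shiloach, 1981] S. Even, Y. Shiloach. An on-line edge-deletion problem. *J. ACM* 28.

[Griefahn and Lüttringhaus, 1990] U. Griefahn, S. Lüttringhaus. Top-down integrity constraint checking for deductive databases. ICLP.

[Gupta et al., 1993] A. Gupta, I. S. Mumick, V. S. Subrahmanian. Maintaining views incrementally. SIGMOD.

[Gupta et al., 2014] A. Gupta, K. Talwar, U. Wieder. Changing bases: multistage optimization for matroids and matchings. ICALP.

[Hoory et al., 2006] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43.

[Hoppenworth et al., 2026] G. Hoppenworth, Y. Long, S. Mahabadi, J. Tarnawski. Hardness of online directed Steiner network. arXiv:2609.22605.

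[Italiano, 1988] G. F. Italiano. Finding paths and deleting edges in directed acyclic graphs. *Inform. Process. Lett.* 28.

[Kumabe and Yoshida, 2023] S. Kumabe, Y. Yoshida. Lipschitz continuous algorithms for graph problems. FOCS.

[Littlestone, 1988] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2.

[Lloyd et al., 1987] J. W. Lloyd, E. A. Sonenberg, R. W. Topor. Integrity constraint checking in stratified databases. *J. Logic Programming* 4.

[Nicolas, 1982] J.-M. Nicolas. Logic for improving integrity checking in relational data bases. *Acta Informatica* 18.

[Ruzzo, 1980] W. L. Ruzzo. Tree-size bounded alternation. *J. Comput. System Sci.* 21.

[Simons et al., 2002] P. Simons, I. Niemelä, T. Soininen. Extending and implementing the stable model semantics. *Artificial Intelligence* 138.

[Sipser and Spielman, 1996] M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inform. Theory* 42.

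[Ullman and Yannakakis, 1991] J. D. Ullman, M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM J. Comput.* 20.
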